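\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\noindent{\bf Proof.}~}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\OB}{\mathcal{O}_{B}}
\newcommand{\Radd}{R_{\mathrm{add}}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}

\begin{document}

\title{Random orthogonal filters as clocks: backpropagation finds a few
relevant inputs among $L$ with $\mathcal{O}(\log^3 L)$ neurons}
\author{Claude}
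\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable gradients do not by themselves guarantee that a recurrent neural
network (RNN) learns a long-term dependency. Such a guarantee is proved here
for the random orthogonal additive RNN (roaRNN) of Ceni. The label depends on
a few symbols at unknown positions in a sequence of length $L$, and all other
symbols are random distractors. A suitably scaled roaRNN with
$\mathcal{O}(\log^3L)$ neurons, whose recurrent matrix is trained from zero by
plain stochastic gradient descent, attains the risk of the best additive
predictor, to any fixed accuracy, from $L\,\mathrm{polylog}(L)$ samples. This
is the global optimum over all roaRNNs with a linear readout and moderate
weights. The sample size is optimal up to logarithmic factors among all
learners with comparable memory, whereas linear recurrences and kernel methods
need $\Omega(L)$ states or features. The result depends on the filter
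generating a clock that does not repeat. With the identity, or with a cyclic
shift, no choice of moderate weights can recall even one symbol. This gives a
provable advantage of random orthogonal filters, and shows that spreading the
eigenvalues around the unit circle is not enough to obtain it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} difficulty of training recurrent neural networks (RNNs)
was first demonstrated on tasks of a simple kind
\cite{bengio,lstm}. A few inputs determine the label, and the rest of a long
sequence is noise. The network must find out which inputs matter, store them,
and ignore the others. The failure of gradient descent on these tasks was
traced to vanishing and exploding (V/E) gradients, and many architectures have
since been designed to control products of Jacobians.

The roaRNN of Ceni \cite{ceni} is among the simplest. It mixes an Elman update,
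with a weight of order $1/L$, and a fixed random orthogonal transformation of
the state, called the filter. Its Jacobians can then be bounded independently
of the length $L$. Two questions are left open in \cite{ceni}. The first
concerns the global learning dynamics, since a gradient of the right size need
not lead to a good network. The second concerns the filter. The Jacobian bounds
hold for every orthogonal matrix, yet in experiments a random one is much
better than the identity. It is conjectured there that the spread of the
eigenvalues around the unit circle is responsible.

Both questions are answered here for tasks of the kind just described, with a
network far too small to store its input.

\subsection{Related works}

Gradient descent has been analysed for linear dynamical systems \cite{hardt},
and for wide nonlinear RNNs near initialisation \cite{als,al,wang,cayci}. The
closest guarantees are those of Allen-Zhu and Li \cite{al} and of Wang et
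al.\ \cite{wang}. They cover sums of functions of single inputs and, in
\cite{wang}, certain functions of several inputs. They allow more general
input distributions than this paper does, but their widths are polynomial in
$L$. For the tasks considered here this is unavoidable in any analysis that
linearises the network (Proposition \ref{prop:linear}). Feature learning in
RNNs has been described in the limit of large width \cite{bauer}, and
obstacles other than V/E gradients are discussed in \cite{zucchet}.

Henaff et al.\ \cite{henaff} construct by hand a solution of the copying task
from rotations by random angles. Fran\c{c}ois et al.\ \cite{francois} prove
that a linear recurrence needs a state of size proportional to the lag in order
to recall an input from white noise. Gates that select inputs by their content
are shown to be learnable in a simplified Mamba model in \cite{mamba}. Selection
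by position at logarithmic width is learned by a transformer in \cite{wwhl}.
There a nearly orthogonal positional code is supplied, a query names the
relevant positions, and gradients are computed on the whole population. In the
present setting the code is produced by the recurrence, and the positions must
be inferred from samples.

Several ingredients below are borrowed. Starting with closed gates goes back to
\cite{lstm}, and biases logarithmic in the time scale appear in \cite{tallec}.
The relation between gradient descent on exponentiated parameters and mirror
descent with the Burg entropy is known \cite{amid}. Keeping the dual variables
of a sparse regression in a small sketch is the idea of Steinhardt and Duchi
\cite{steinhardt}. Here backpropagation through time is shown to implement such
a scheme on its own.

\subsection{Original contributions}

For a fixed task and accuracy, and $L\to\infty$, it is proved that:
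\begin{itemize}
\item stochastic gradient descent (SGD) trains a roaRNN of width
$\mathcal{O}(\log^3L)$ to the best additive risk in $L\,\mathrm{polylog}(L)$
steps, with a constant learning rate and no stages, clipping or
regularisation (Theorem \ref{thm:main});
\item no roaRNN with a linear readout and moderate weights does better, so that
SGD is globally optimal (Theorem \ref{thm:ceiling});
\item learning succeeds when all powers of the filter up to $L$ have small
entries, as they do for a random filter (Proposition \ref{prop:haar}), and is
impossible with moderate weights when a low power is close to the identity
(Theorem \ref{thm:period}).
\end{itemize}
To the best of the author's knowledge, no earlier result shows that an RNN
trained by backpropagation can locate a dependency at an arbitrary position
among $L$ distractors with $o(L)$ parameters. The results are asymptotic. The
exponents are large and have not been optimised, and no experiments are
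reported.

\section{Learning long-term dependencies with few neurons}

\subsection{Background}

An input is a sequence $u=(u_1,\dots,u_L)$, $L\ge3$, over an alphabet of $A$
symbols, which are identified with one-hot vectors. A roaRNN with $N$ neurons
and a linear readout computes
\begin{align}
y_k&=W_hx_{k-1}+b_h+W_iu_k,\nonumber\\
x_k&=\alpha\,\phi(y_k)+(1-\alpha)\,Ox_{k-1},\qquad k=1,\dots,L,
\label{eq:model}\\
f(u)&=W_ox_L\in\bR^m.\nonumber
\end{align}
Here $O$ is orthogonal and $\alpha=\rho/(L-1)\le1$. Throughout, the activation
is the logistic function $\phi(y)=\me^y/(1+\me^y)$. Norms are Euclidean or
operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ are the
coordinate vectors.

The label $Y\in\bR^m$ satisfies $\|Y\|\le1$. The risk of a function $h$ of the
input is its mean squared error with the best output bias,
\[
R(h)=\min_{b_o}\ \bE\|h(u)+b_o-Y\|^2 .
\]
Each step of SGD uses two fresh samples $(u,Y)$ and $(u',Y')$. The loss is the
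sum of their squared errors, again with the best output bias:
\begin{equation}\label{eq:loss}
\mathcal{L}=\tfrac12\bigl\|(f(u)-Y)-(f(u')-Y')\bigr\|^2,
\qquad \bE\mathcal{L}=R(f).
\end{equation}
Its gradient is computed by full backpropagation through time.

\subsection{The learning problem}

\begin{defn}
A \emph{task with $s$ relevant positions} is a law of $(u,Y)$ for which there is
a set $S\subset\{1,\dots,L\}$ of size $s$ such that the \emph{distractors}
$u_k$, $k\notin S$, are independent of each other and, jointly, of $(u_S,Y)$.
The law of $(u_S,Y)$ is arbitrary, and $S$ is unknown to the learner.
\end{defn}

The \emph{additive risk} of the task is
\[
\Radd=\min\Bigl\{R(g)\ :\ g(u)=\sum_{k\in S}g_k(u_k)\Bigr\}.
\]
Fix a minimiser $g$ and put $\Gamma=\max_{k,a}\|g_k(a)\|$. This number depends
only on the law of $(u_S,Y)$. If the symbols in $S$ are independent, one can take
$g_k(a)=\bE[Y\mid u_k=a]$, so that $\Gamma\le1$.

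Copying $s$ symbols out of a random sequence is a task with $\Radd=0$. The
simplest case is the \emph{recall task at position $i$}, in which the $u_k$ are
independent uniform signs and $Y=u_i$. There a constant predictor has risk $1$.

\subsection{The learning guarantee}

The relevant property of the filter is its \emph{coherence up to time $L$},
\[
\mu_L(O)=\max_{1\le n<L}\ \max_{j,j'}\ |(O^n)_{jj'}| .
\]

\textbf{RoaRNN setting.} Let $\Lambda$ be an even integer, which controls the
accuracy, and let $\gamma$ be a positive integer. Put
\begin{equation}\label{eq:sizes}
\ell=\lceil\log L\rceil,\qquad N=\Lambda^{46}\ell^3,\qquad d=\Lambda^{20},
\qquad M=N^\gamma,\qquad T=\Lambda^7M^2L .
\end{equation}
Take $\rho=1$ and $x_0=Me_1$, and set every entry of $b_h$ to $-\log(M^2L)$. The
first $d$ rows of $W_i$ have independent entries, uniform in $[-1,1]$, and the
other rows are zero. The readout is $W_o=(M/\alpha)P$, where $P$ has independent
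standard Gaussian entries. These parameters stay fixed. The recurrent matrix
$W_h$ starts at zero and is trained by SGD on \eqref{eq:loss} with learning rate
$M^{-3}$. Let $f_t$ be the network after $t$ steps.

Call $k\in S$ \emph{visible} if every additive predictor on $S\setminus\{k\}$
has risk at least $\Radd+1/\Lambda$.

\begin{thm}\label{thm:main}
There are absolute constants $\gamma$ and $\Lambda_0$ with the following
property. Consider any $L\ge3$, any task with $s$ relevant positions, any even
$\Lambda\ge\max(\Lambda_0,s,A,m,\Gamma)$, and any filter with
\begin{equation}\label{eq:coh}
\mu_L(O)\le\Lambda^{-22}/\ell .
\end{equation}
Let $t$ be uniform in $\{0,\dots,T-1\}$. With probability at least
$1-1/\Lambda$ over $P$, $W_i$, the samples and $t$:
\begin{enumerate}
\item[(a)] $R(f_t)\le\Radd+1/\Lambda$;
\item[(b)] for all inputs $u,u'$, the final states of $f_t$ satisfy
\[
\frac M\alpha\,\|x_L(u)-x_L(u')\|\quad
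\begin{cases}
\le N^{-3}&\text{if }u_S=u'_S,\\
\ge N^{-2}&\text{if $u$ and $u'$ differ at a visible position;}
\end{cases}
\]
\item[(c)] throughout training, and on every input, all singular values of
$\partial x_L/\partial x_1$ lie in $[1/5,1]$.
\end{enumerate}
\end{thm}

The proof is given in Appendices \ref{app:reduction} and \ref{app:dynamics}.
Random filters satisfy the hypothesis, as shown in Appendix \ref{app:haar}.

\begin{prop}\label{prop:haar}
Let $N\ge4$ be even and let $O$ be Haar distributed on $SO(N)$. With probability
at least $1-1/N$, it holds that $\mu_L(O)\le C\sqrt{\log(LN)/N}$, with $C$ an
absolute constant. For $N$ as in \eqref{eq:sizes} and $\Lambda$ large, this
implies \eqref{eq:coh}.
\end{prop}

The mechanism is as follows. The vectors $O^{k-1}x_0$ are nearly orthogonal, so
the state contains a clock. Each neuron reads the clock through its row of
$W_h$, and so acts as a separate input gate at each position. The bias starts all
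$LN$ gates almost closed. Only the gates at positions in $S$ receive a
significant mean gradient, and opening them hardly affects the others. Because
$\phi$ has an exponential tail, the reciprocals of these gates are approximately
affine in the accumulated prediction error. Their positivity then certifies that
no additive predictor is much better than the average iterate.

\begin{remark}
Part (b) is useful beyond additive targets. If all positions of $S$ are visible,
the final states form at most $A^s$ separated clusters, one for each value of
$u_S$. Averaging the labels over each cluster gives a nonlinear readout that
approaches the Bayes risk, from a number of further samples independent of $L$.
For independent symbols, $k$ is visible exactly when $\bE[Y\mid u_k]$ has
variance at least $1/\Lambda$. If $\bE[Y\mid u_S]$ is a fixed function that
depends on $u_k$, this variance is a nonzero polynomial in the symbol
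probabilities. Hence, for almost every product law, $k$ is visible once
$\Lambda$ is large. This is the genericity used in smoothed learning
\cite{kalai}.
\end{remark}

\section{Optimality and the role of the filter}

The proofs for this section can be found in Appendix \ref{app:lower}.

\subsection{Global optimality}

\begin{defn}
For $B\ge2$, a roaRNN is \emph{$B$-tame} if each of $N$, $\rho$, $\|x_0\|$,
$\|W_h\|$, $\exp(\rho\|W_h\|)$ and $\|W_o\|/L$ is at most $B$. The filter, $W_i$
and $b_h$ are arbitrary.
\end{defn}

The quantity $\exp(\rho\|W_h\|)$ governs the gradient bounds of \cite{ceni}. The
readout is measured in units of $L$ because each input enters the state with
weight $\alpha$. The trained networks of Theorem \ref{thm:main} are $MN$-tame,
and $MN$ is polylogarithmic in $L$.

\begin{thm}\label{thm:ceiling}
On a task with $s$ relevant positions, every $B$-tame roaRNN has
$R(f)\ge\Radd-s^2B^C/L$, with $C$ an absolute constant.
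\end{thm}

Thus, for a small absolute constant $c$ and large $L$, SGD comes within
$2/\Lambda$ of the infimum of the risk over all $L^c$-tame roaRNNs. The
competitors may use any filter, tune all their parameters, and be much wider.
The theorem also shows a cost of the scaling $\alpha=\rho/(L-1)$. A tame roaRNN
with a linear readout cannot compute the parity of two of its inputs.

\subsection{Identity vs random orthogonal matrices}

\begin{thm}\label{thm:period}
On the recall task at any position, every $B$-tame roaRNN satisfies
\[
R(f)\ \ge\ 1-B^C\bigl(\|O^n-I\|+n/L\bigr)^{1/2}\qquad\text{for all }n\ge1,
\]
with $C$ an absolute constant.
\end{thm}

\begin{cor}\label{cor:filters}
There is an absolute constant $c>0$ such that, on the recall task:
\begin{enumerate}
\item[(a)] if $O$ is the identity or a cyclic shift of the coordinates, every
$L^c$-tame roaRNN has $R(f)\ge1-L^{-1/4}$;
\item[(b)] for any $O$, a $B$-tame roaRNN with $R(f)\le1/2$ has
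$N+1\ge c\log L/\log B$.
\end{enumerate}
\end{cor}

By (b), networks as tame as the trained ones need
$\Omega(\log L/\log\log L)$ neurons. The width in Theorem \ref{thm:main} is
therefore within a power of the optimum.

\begin{remark}
The eigenvalues of a cyclic shift are equally spaced on the unit circle, and
still it fails like the identity. On this task, therefore, an annular spectrum
does not explain the benefit of random filters. What matters is that the
eigenvalues of $O^n$ do not realign as $n$ grows. Random permutations, proposed
in \cite{ceni} as cheaper filters, also fail at polylogarithmic width. With high
probability they have at most $\log^2N$ cycles, hence order at most
$\exp(\log^3N)=L^{o(1)}$, and Theorem \ref{thm:period} applies.
\end{remark}

\subsection{Comparison with other learners}

Both the nonlinearity and the training of $W_h$ are needed. Part (a) below is a
finite-length analogue of the bound in \cite{francois}, and part (b) is a
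standard dimension count.

\begin{prop}\label{prop:linear}
Consider the recall task at position $i$.
\begin{enumerate}
\item[(a)] A time-invariant linear recurrence with $N$ states, arbitrary weights
and a linear readout has risk at least $1-N/\min(i,L+1-i)$.
\item[(b)] If the predictor lies in a space of functions of dimension $n$ that
does not depend on $i$, its risk averaged over $i$ is at least $1-n/L$.
\end{enumerate}
\end{prop}

Part (b) covers reservoirs, where $n=N$, and linearisations of \eqref{eq:model},
where $n=\mathcal{O}(N^2)$.

\textbf{Sample complexity.} Suppose one observes vectors in $\{\pm1\}^L$ with
independent coordinates, all unbiased except an unknown one, which equals $1$
with probability $5/8$. Consider a procedure that retains at most $b$ bits after
each of $T$ batches of two vectors. By a theorem of Shamir
\cite[Theorem 3]{shamir}, its worst-case probability of finding the biased
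coordinate is at most $3/L+8\sqrt{Tb/L}$. Multiplying each vector by an
independent uniform sign $Y$ turns this problem into the recall task with noisy
labels. Locating the relevant position thus takes $T=\Omega(L/b)$ steps.

This bound applies to the algorithm above. Its proof tolerates rounding the
weights to $\mathcal{O}(\log(LM))$ bits, and the relevant position can be read
from $W_h$ (Remark \ref{rem:round}). Hence the sample size in Theorem
\ref{thm:main} is optimal, up to polylogarithmic factors, among all procedures
that locate the position while storing polylogarithmically many bits between
steps.

\section{Conclusion}

A random orthogonal filter does two things for a roaRNN. It keeps the gradients
stable, as any orthogonal matrix would. It also gives $L$ positions nearly
orthogonal addresses in a space of polylogarithmic dimension, and
backpropagation can use these addresses to select inputs. The second property
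yields a global learning guarantee, and separates random filters from the
identity.

Several questions remain open. The guarantee concerns a random iterate, a fixed
sequence length and independent distractors. It uses a particular scaling, in
which $W_h$ acts almost entirely by reading the clock, and it does not cover the
ReLU networks trained by Adam in \cite{ceni}. The optimal width lies between
$\log L/\log\log L$ and $\log^3L$. Finally, learning interactions between distant
inputs end to end requires, by Theorem \ref{thm:ceiling}, a nonlinear readout or
much larger weights.

\appendices

\section{Reduction to the relevant positions}\label{app:reduction}

\textbf{Conventions.} The letter $C$ denotes absolute constants. The symbol
$\Os(x)$ denotes a scalar, vector or matrix of norm at most $N^Cx$, where $C$ does
not depend on $\gamma$. First $\gamma$ is fixed so large that each of the
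finitely many terms below of order $\Os(M^{-1/4})$ or smaller is at most
$N^{-3}$. Then $\Lambda_0$ is taken large in terms of $\gamma$. Put
\[
\eps=\frac1{ML},\qquad\eta=\frac1M,\qquad\tau=\Lambda^7,
\qquad\text{so that}\qquad T=\frac{\tau}{\eta\eps},\qquad
\frac{\alpha}{M^2}\le\frac{2\eps}M .
\]
For large $\Lambda_0$ we have $\log T\le N$ and $\log(50\tau/\eps)+2\le\Lambda\ell$.

Let $w=MW_h$, with rows $w_j$. The training rule becomes
$\Delta w=-\eta\nabla_w\mathcal{L}$, where $\Delta$ is the increment over one step.
Define
\begin{gather*}
c_k=((1-\alpha)O)^{k-1}e_1,\qquad\nu_k=\|c_k\|^2\in[\tfrac1{16},1],\qquad
\sigma_k=(1-\alpha)^{L-k}\in[\tfrac14,1],\\
p_{kj}=\sigma_kPO^{L-k}e_j,\qquad E_{ja}=\exp((W_i)_{ja}),\qquad
q_{kj}(u)=E_{ju_k}\,p_{kj}.
\end{gather*}
These objects do not change during training. Those that do are the gates
$v_{kj}$ and the sums built from them:
\[
z_{kj}=\langle w_j,c_k\rangle,\qquad v_{kj}=\eps\,\me^{z_{kj}},\qquad
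H=\sum_{k\in S}\sum_jv_{kj}q_{kj},\qquad V=\sum_{k\in S}\sum_jv_{kj}.
\]
For a function $h$ of a sample, let $Dh=h(u,Y)-h(u',Y')$, and put
$\ip h{h'}=\bE\langle Dh,Dh'\rangle$ for a fresh pair of samples. Then
$R(h)=\frac12\ip{h-Y}{h-Y}$ and $R(0)\le1$. By convexity,
\begin{equation}\label{eq:convex}
R(h)-R(h')\le\ip{h-Y}{h-h'} .
\end{equation}

\begin{lem}\label{lem:init}
With probability at least $1-C\Lambda^{-2}$ over $P$ and $W_i$:
\begin{enumerate}
\item[(i)] $\|P\|\le N$, and $\|q_{kj}(u)\|\le\Lambda$ for all $k\in S$, $j\le d$
and $u$;
\item[(ii)] $|E_{ja}-E_{ja'}|\ge\Lambda^{-24}/\me$ for all $j\le d$ and $a\ne a'$;
\item[(iii)] there are numbers $v^*_{kj}\ge0$, $k\in S$, $j\le d$, with sum at most
$20\Lambda^4$, such that $H^*=\sum v^*_{kj}q_{kj}$ has
$R(H^*)\le\Radd+3\Lambda^{-3}$.
\end{enumerate}
\end{lem}
\pf
For fixed $k$, the vectors $\hat p_{kj}=p_{kj}/\sigma_k$ are independent standard
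Gaussians in $\bR^m$. The bound $\|P\|_F\le N$ fails with probability at most
$m/N$. The bounds $\|\hat p_{kj}\|\le\Lambda/\me$, for $k\in S$ and $j\le d$, fail
with total probability at most $\Lambda^{21}\me^{-\Lambda^2/32}$. This gives (i).
By a union bound, (ii) fails with probability at most
$dA^2\Lambda^{-24}\le\Lambda^{-2}$.

For (iii), let $\bar E$ and $\varsigma>0.43$ be the mean and variance of $E_{ja}$,
$j\le d$. Put
\[
\zeta_{kj}=\frac1{\sigma_k\varsigma}\sum_a(E_{ja}-\bar E)\,
\langle\hat p_{kj},g_k(a)\rangle,\qquad
v^*_{kj}=\frac2d\max(\zeta_{kj},0).
\]
The bounds on $\hat p_{kj}$ give $|\zeta_{kj}|\le10\Lambda^3$, hence
$\sum v^*_{kj}\le20\Lambda^4$. By independence,
$\bE[\zeta_{kj}E_{ja}p_{kj}]=g_k(a)$, and by the symmetry of $\hat p_{kj}$,
$\bE[|\zeta_{kj}|E_{ja}p_{kj}]=0$. So $\sum_jv^*_{kj}E_{ja}p_{kj}$ is an average of
$d$ independent vectors with mean $g_k(a)$ and second moment at most
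$C\Lambda^6$. Summing over $k$ and $a$ gives
$\bE\max_u\|H^*(u)-g(u)\|\le C\Lambda^5/\sqrt d=C\Lambda^{-5}$. By Markov's
inequality this maximum is at most $\Lambda^{-3}$, except with probability
$C\Lambda^{-2}$. In that case $\sqrt{R(H^*)}\le\sqrt{\Radd}+\Lambda^{-3}$.
\eop

From now on $P$ and $W_i$ are fixed as in the lemma. For $j>d$ the function
$q_{kj}$ is constant, so
\begin{equation}\label{eq:Dq}
\|Dq_{kj}\|\le2\Lambda\qquad\text{for all $k\in S$ and all }j .
\end{equation}

The weights are now split into a part along the relevant clock vectors and a
remainder. Put
\[
y^\circ_{kj}=\log(v_{kj}E_{ju_k}/M),\qquad
\tilde q_{kj}=M\phi'(y^\circ_{kj})\,p_{kj}/v_{kj},\qquad r=Df-DY .
\]
Define $\beta_{kj}$, for $k\in S$, and $\omega_j$ by $\beta_{kj}(0)=0$ and
\begin{equation}\label{eq:split}
\Delta\beta_{kj}=-\eta\,\nu_kv_{kj}\langle r,D\tilde q_{kj}\rangle,\qquad
w_j=\sum_{k\in S}\frac{\beta_{kj}}{\nu_k}\,c_k+\omega_j .
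\end{equation}
Call a training time \emph{good} if
\[
\text{(G1)}\quad\max_{k,j}|\beta_{kj}|\le\Lambda\ell\ \text{ and }\
\|\omega\|_F\le1/N,\qquad\qquad\text{(G2)}\quad V\le50\tau .
\]
Time $0$ is good. Let $\theta$ be the first time that is not good, and let
$\bar\theta=\min(\theta,T)$. Write $\bE_t$ for the expectation given the first
$t$ steps.

Write $z_{kj}=\beta_{kj}+\xi_{kj}$, with $\beta_{kj}=0$ for $k\notin S$. Since
$|\langle c_k,c_{k'}\rangle|\le\mu_L(O)$ for $k\ne k'$, condition (G1) alone
implies
\begin{equation}\label{eq:xi}
|\xi_{kj}|\le16s\Lambda\ell\,\mu_L(O)+\frac1N\le17\Lambda^{-20},\qquad
v_{kj}\le2\eps\ \ (k\notin S),\qquad\|w\|_F\le N^2 .
\end{equation}

\begin{lem}\label{lem:expand}
Let $J_k=\partial x_L/\partial x_k$ and
$f^S=\sum_{k\in S}\sum_jM\phi(y^\circ_{kj})p_{kj}$. At a good time, for every
input, $\|J_k\|\le1$ and
\begin{align}
J_k&=\sigma_kO^{L-k}+\Os(\eps/M),\label{eq:J}\\
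f&=\mathrm{const}+f^S+\sum_{k\notin S}\sum_jv_{kj}q_{kj}+\Os(\eps/M),
\label{eq:f}\\
\frac{\partial f}{\partial w_j}&=\sum_{k\in S}v_{kj}\tilde q_{kj}c_k^T
+\sum_{k\notin S}v_{kj}q_{kj}c_k^T+\Os(\eps/M),\label{eq:grad}\\
\frac M\alpha x_L&=\mathrm{const}
+\sum_{k\in S}\sum_jv_{kj}E_{ju_k}\sigma_kO^{L-k}e_j+\Os(1/M),\label{eq:state}
\end{align}
where the constants do not depend on the input. Moreover, $f^S$ depends only on
$u_S$, $f^S=H+\Os(1/M)$, and $\tilde q_{kj}=q_{kj}+\Os(1/M)$.
\end{lem}
\pf
By (G2) and \eqref{eq:xi}, the sum of all $LN$ gates is at most
$50\tau+2N/M\le N$. The true preactivations satisfy
$y_{kj}-y^\circ_{kj}=\langle w_j,x_{k-1}/M-c_k\rangle$. Suppose this is at most $1$
in absolute value at all positions up to $k$. Unrolling \eqref{eq:model} and using
$\phi(y)\le\me^y$ gives
\[
\|x_k/M-c_{k+1}\|\le\frac\alpha M\sum_{k'\le k}\sum_j\frac{\me^2v_{k'j}}M
\le\frac{2\me^2N\eps}M .
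\]
As $\|w\|_F\le N^2$, the supposition extends to position $k+1$. By induction the
displayed bound holds for all $k$, and $y_{kj}=y^\circ_{kj}+\Os(\eps/M)$.

Both $\log\phi$ and $\log\phi'$ are $1$-Lipschitz. So replacing $y_{kj}$ by
$y^\circ_{kj}$ changes $M\phi$ and $M\phi'$ by $v_{kj}\Os(\eps/M)$. Both $\phi(y)$
and $\phi'(y)$ lie in $[\me^y-2\me^{2y},\me^y]$. So $M\phi(y^\circ_{kj})$ and
$M\phi'(y^\circ_{kj})$ differ from $v_{kj}E_{ju_k}$ by at most $Cv_{kj}^2/M$. These
last errors sum to $\Os(1/M)$ over $k\in S$, and to
$\Os(L\eps^2/M)=\Os(\eps/M^2)$ over $k\notin S$.

The one-step Jacobians $(1-\alpha)O+\alpha\diag(\phi'(y_k))W_h$ have norm at most
$1$, because $\|W_h\|\le N^2/M$. Telescoping their product bounds the error in
\eqref{eq:J} by $\alpha\|W_h\|\sum_{k,j}\phi'(y_{kj})=\Os(\alpha/M^2)$. The other
claims follow on inserting these estimates in the exact formulas
\[
\frac M\alpha x_L=\mathrm{const}+\sum_{k,j}M\phi(y_{kj})\sigma_kO^{L-k}e_j,
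\qquad f=P\,\frac M\alpha x_L,\qquad
\frac{\partial f}{\partial w_j}=\sum_kM\phi'(y_{kj})\,PJ_ke_j\,
\frac{x_{k-1}^T}M .
\]
\eop

Since $L\eps=1/M$, the sums over $k\notin S$ in \eqref{eq:f} and \eqref{eq:grad}
are $\Os(1/M)$. In particular, at a good time,
\begin{equation}\label{eq:crude}
f=\mathrm{const}+H+\Os(1/M),\qquad r=\Os(1),\qquad\Delta\omega=\Os(\eta/M).
\end{equation}
The last bound is too weak to be summed over $T$ steps. The independence of the
distractors gives a better one.

\begin{lem}\label{lem:omega}
With probability at least $1-1/N$, $\|\omega(t)\|_F\le1/N$ for all
$t\le\bar\theta$.
\end{lem}
\pf
At a good time, put $K_j=\sum_{k\notin S}v_{kj}c_k(Dq_{kj})^T$ and
$r^\circ=\sum_{k\notin S}\sum_jv_{kj}Dq_{kj}$. By \eqref{eq:split}, \eqref{eq:f}
and \eqref{eq:grad},
\begin{equation}\label{eq:domega}
\Delta\omega_j=-\eta K_j\bigl[(Df^S-DY)+r^\circ\bigr]+\Os(\eta\eps/M).
\end{equation}
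Given the past, $K_j$ and $r^\circ$ are sums over $k\notin S$ of independent
centred terms of size $\Os(\eps)$. Their second moments are therefore
$\Os(L\eps^2)=\Os(\eps/M)$. The vector $Df^S-DY=\Os(1)$ is independent of $K_j$, so
it contributes nothing to the mean. By the Cauchy--Schwarz inequality,
\[
\bE_t\Delta\omega=\Os(\eta\eps/M),\qquad
\bE_t\|\Delta\omega\|_F^2=\Os(\eta^2\eps/M).
\]
Sum over $t<\bar\theta\le\tau/(\eta\eps)$. The total drift is $\Os(1/M)$, and the
stopped martingale part has second moment $\Os(M^{-2})$. By Doob's inequality, the
martingale stays below $M^{-1/2}$ except with probability $\Os(1/M)$.
\eop

\section{The learning dynamics of the gates}\label{app:dynamics}

For $k\in S$, let $G_{kj}=\langle DH-DY,Dq_{kj}\rangle$, evaluated on the current
pair of samples, so that $\bE_tG_{kj}=\ip{H_t-Y}{q_{kj}}$. At a good time,
\eqref{eq:Dq}, \eqref{eq:split}, \eqref{eq:crude} and Lemma \ref{lem:expand} give
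\begin{equation}\label{eq:dbeta}
|G_{kj}|\le(2\Lambda V+2)\,2\Lambda\le201\Lambda^9,\qquad
\Delta\beta_{kj}=-\eta\,\nu_kv_{kj}\bigl(G_{kj}+\Os(1/M)\bigr).
\end{equation}
In particular $|\Delta\beta_{kj}|=\Os(\eta)\le1$. Define also
\[
\Psi=\sum_j\Bigl\langle\sum_{k\in S}v_{kj}(\bE_tG_{kj})\,c_k,\
\sum_{k\in S}v_{kj}G_{kj}\,c_k\Bigr\rangle,
\qquad\text{for which}\quad\bE_t\Psi\ge0 .
\]
Let $X_t$ be any of the $sN+2$ processes $G_{kj}$, $\sum_{k\in S,j}v_{kj}G_{kj}$
and $\Psi$. Each is $\Os(1)$ for $t<\theta$. Apply Azuma's inequality to the stopped
processes, and take a union bound over all time intervals, using $\log T\le N$.
With probability at least $1-1/N$,
\begin{equation}\label{eq:azuma}
\sum_{t_1\le t<t_2}(X_t-\bE_tX_t)=\Os\bigl(\sqrt{t_2-t_1}\bigr)
\qquad\text{for all }t_1<t_2\le\bar\theta .
\end{equation}
The rest of the argument takes place on this event and that of Lemma
\ref{lem:omega}. Introduce the accumulated error
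\[
Z_t=\eta\eps\sum_{t'<t}(Y-H_{t'}),
\]
regarded as a function of a sample.

\begin{lem}\label{lem:dual}
For all $t\le\bar\theta$, $k\in S$ and $j$, it holds that
$\bigl|\,\me^{-\beta_{kj}(t)}-1+\nu_k\ip{Z_t}{q_{kj}}\bigr|\le1/4$.
\end{lem}
\pf
We have $\Delta\me^{-\beta_{kj}}=-\me^{-\beta_{kj}}\Delta\beta_{kj}\,(1+\Os(\eta))$
and $\me^{-\beta_{kj}}v_{kj}=\eps\me^{\xi_{kj}}$. Hence \eqref{eq:dbeta} gives
\[
\Delta\me^{-\beta_{kj}}=\eta\eps\,\nu_k\,\me^{\xi_{kj}}
\bigl(G_{kj}+\Os(1/M)\bigr).
\]
Sum this over at most $\tau/(\eta\eps)$ steps. The terms $\Os(1/M)$ contribute
$\Os(1/M)$ in total. By \eqref{eq:xi}, replacing $\me^{\xi_{kj}}$ by $1$ costs at
most $\tau\cdot34\Lambda^{-20}\cdot201\Lambda^9=C\Lambda^{-4}$. By
\eqref{eq:azuma}, then replacing $G_{kj}$ by its conditional mean costs
$\eta\eps\,\Os(\sqrt T)=\Os(1/M)$. What remains is $-\nu_k\ip{Z_t}{q_{kj}}$.
\eop

\begin{lem}\label{lem:window}
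Let $n_0=\lceil M^{3/2}\rceil$. If $t_1+n_0\le t_2\le\bar\theta$, then
\begin{equation}\label{eq:slack}
\frac1{t_2-t_1}\sum_{t_1\le t<t_2}\ip{H_t-Y}{H_t}=\Os(M^{-1/2}).
\end{equation}
Moreover, $R(H_t)\le3$ for all $t\le\bar\theta$.
\end{lem}
\pf
The sum $\Phi=\sum_{k\in S,j}\beta_{kj}/\nu_k$ is $\Os(1)$ up to and including
time $\bar\theta$. By \eqref{eq:dbeta},
$\Delta\Phi=-\eta\sum v_{kj}G_{kj}+\Os(\eta/M)$, and
$\bE_t\sum v_{kj}G_{kj}=\ip{H_t-Y}{H_t}$. Summing and using \eqref{eq:azuma} bounds
the average in \eqref{eq:slack} by
$\Os\bigl((\eta n_0)^{-1}+M^{-1}+n_0^{-1/2}\bigr)=\Os(M^{-1/2})$.

By \eqref{eq:convex} with $h'=0$, $R(H_t)\le1+\ip{H_t-Y}{H_t}$. So any $n_0$
consecutive times before $\bar\theta$ include one with $R(H_t)\le2$. Also
$R(H_0)\le2$, since $H_0=\Os(\eps)$. It remains to show that $R(H_t)$ cannot rise
by $1$ within $n_0$ steps.

For $k\in S$, equations \eqref{eq:split}, \eqref{eq:crude} and \eqref{eq:dbeta}
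give
\[
\Delta z_{kj}=-\eta\sum_{k'\in S}\langle c_k,c_{k'}\rangle\,v_{k'j}G_{k'j}
+\Os(\eta/M).
\]
As a function of these variables, $R(H)$ has partial derivatives
$v_{kj}\bE_tG_{kj}$, and its second derivatives along the step are $\Os(1)$. Since
$\eta^2=\eta/M$, it follows that $\Delta R(H)=-\eta\Psi+\Os(\eta/M)$. By
$\bE_t\Psi\ge0$ and \eqref{eq:azuma}, the increase over at most $n_0$ steps is at
most $\Os(\eta\sqrt{n_0}+\eta n_0/M)=\Os(M^{-1/4})$.
\eop

A bound on $R(H)$ does not directly bound the gates, since large gates could
cancel in $H$. The next proof excludes this, by showing that the features of all
open gates correlate positively with the single function $Z_t$.

\begin{lem}\label{lem:good}
All times $t\le T$ are good.
\end{lem}
\pf
Suppose that $\theta\le T$, and evaluate all quantities at time $\theta$. Write
$|h|_*=\ip hh^{1/2}$. Lemma \ref{lem:window} and $|Y|_*\le\sqrt2$ give
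\[
|Z|_*\le\sqrt6\,\tau,\qquad|H|_*\le\sqrt6+\sqrt2,\qquad
|\ip Z{q_{kj}}|\le5\tau\Lambda .
\]
By Lemma \ref{lem:dual}, $\me^{-\beta_{kj}}\le2+5\tau\Lambda$, so
$\beta_{kj}\ge-\Lambda\ell$. At the good time $\theta-1$ we had
$\beta_{kj}\le\log(50\tau/\eps)+1$, and one step adds at most $1$, so
$\beta_{kj}\le\Lambda\ell$. With Lemma \ref{lem:omega}, this proves (G1), and hence
\eqref{eq:xi}, at time $\theta$.

Let $k\in S$. If $\me^{-\beta_{kj}}\le1/2$, then Lemma \ref{lem:dual} gives
$\ip Z{q_{kj}}\ge1/4$. Otherwise $v_{kj}\le4\eps$. In both cases
$v_{kj}\le4v_{kj}\ip Z{q_{kj}}+\Os(\eps)$. Summing over $k\in S$ and $j$,
\[
V\le4\ip ZH+\Os(\eps)\le4\sqrt6\,(\sqrt6+\sqrt2)\,\tau+1<50\tau .
\]
So (G2) holds too, which contradicts the definition of $\theta$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
By Lemma \ref{lem:good}, $\bar\theta=T$. Part (c) follows from $\|J_1\|\le1$,
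\eqref{eq:J} and $\sigma_1\ge1/4$.

(a) Since $\me^{-\beta_{kj}}>0$, Lemma \ref{lem:dual} gives
$\ip{Z_T}{q_{kj}}\le5/(4\nu_k)\le20$. The coefficients of $H^*$ are nonnegative, so
$\ip{Z_T}{H^*}\le400\Lambda^4$. By \eqref{eq:convex} and \eqref{eq:slack},
\[
\frac1T\sum_{t<T}R(H_t)-R(H^*)\le
\frac1T\sum_{t<T}\ip{H_t-Y}{H_t}+\frac{\ip{Z_T}{H^*}}{\tau}\le401\Lambda^{-3}.
\]
Each $H_t$ is additive on $S$. So the numbers $R(H_t)-\Radd$ are nonnegative, and
by Lemma \ref{lem:init}(iii) their mean is at most $404\Lambda^{-3}$. Except for a
fraction $C\Lambda^{-2}$ of the times, therefore,
\begin{equation}\label{eq:goodt}
R(H_t)\le\Radd+\frac1{2\Lambda}.
\end{equation}
At these times (a) follows from \eqref{eq:crude}. The probabilities of all the
excluded events sum to at most $C\Lambda^{-2}\le1/\Lambda$.

(b) The upper bound follows from \eqref{eq:state}. For the lower bound, let $t$
satisfy \eqref{eq:goodt} and let $k$ be visible. Deleting the terms with index $k$
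from $H_t$ raises the risk to at least $\Radd+1/\Lambda$, and so raises $\sqrt R$ by
at least $1/(6\Lambda)$. By Lemma \ref{lem:init}(i), the deletion changes $\sqrt R$
by at most $\Lambda\sum_{j\le d}v_{kj}$. Hence
\begin{equation}\label{eq:open}
v_{kj}\ge\Lambda^{-22}/6\qquad\text{for some }j\le d .
\end{equation}
Now subtract the expansions \eqref{eq:state} for two inputs with $u_k\ne u'_k$. The
terms with $j>d$ cancel. The $sd$ unit vectors $O^{L-k'}e_j$, $k'\in S$, $j\le d$,
have mutual inner products at most $\mu_L(O)\le1/(2sd)$ in absolute value, so their
Gram matrix is at least $I/2$. By \eqref{eq:open} and Lemma \ref{lem:init}(ii), one
of their coefficients has size at least $\Lambda^{-46}/(24\me)$. The difference thus
has norm at least $\Lambda^{-46}/100-\Os(1/M)\ge N^{-2}$.
\eop

\begin{remark}\label{rem:round}
If $w$ is rounded after each step, with an error of norm at most $\eta\eps/M$, that
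error is absorbed in \eqref{eq:crude} and \eqref{eq:domega}, and the proof is
unchanged. As $\|w\|_F\le N^2$, it suffices to keep $\mathcal{O}(\log(LM))$ bits per
weight. The gates can be computed from $W_h$ and $O$. By \eqref{eq:xi} and
\eqref{eq:open}, they distinguish visible positions from distractors.
\end{remark}

\section{The coherence of a random orthogonal filter}\label{app:haar}

Two facts about Haar measure on $SO(N)$, $N=2N'$, are used
\cite[Theorems 3.1 and 5.17]{meckes}. The first is Weyl's formula. The eigenvalues
are $\me^{\pm\mathrm{i}\vartheta_j}$, where $(\vartheta_1,\dots,\vartheta_{N'})$ has
density on $[0,\pi]^{N'}$ proportional to
$\prod_{j<j'}(\cos\vartheta_j-\cos\vartheta_{j'})^2$. Equivalently, the density is
$\det(\psi_i(\vartheta_j))^2/N'!$, with the orthonormal functions $\psi_0=\pi^{-1/2}$
and $\psi_i=(2/\pi)^{1/2}\cos i\vartheta$, $1\le i<N'$. The second is concentration.
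A function that is $1$-Lipschitz for the Frobenius norm deviates from its mean by
more than $x$ with probability at most $2\me^{-(N-2)x^2/24}$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:haar}.}
Fix $n\ge1$ and $\lambda\in\bR$. Andr\'eief's identity, Hadamard's inequality for
positive definite matrices, and Hoeffding's lemma give in turn
\[
\bE\,\me^{\lambda\sum_j\cos n\vartheta_j}
=\det\Bigl(\int_0^\pi\me^{\lambda\cos n\vartheta}\psi_i\psi_{i'}\Bigr)_{i,i'}
\le\prod_i\int_0^\pi\me^{\lambda\cos n\vartheta}\psi_i^2
\le\me^{|\lambda|/2+N'\lambda^2/2}.
\]
The last step uses that $\int\cos(n\vartheta)\psi_i^2$ equals $1/2$ if $n=2i$ and
vanishes otherwise. Hence $\Pr(|\tr O^n|>1+2x)\le2\me^{-x^2/N}$, uniformly in $n$.

The matrix $O$ has the same law as $QOQ^T$, with $Q$ an independent Haar matrix. For
fixed $O$, the entry $(QO^nQ^T)_{jj'}$ is a $2$-Lipschitz function of $Q$ with mean
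$\delta_{jj'}\tr(O^n)/N$. Concentration and a union bound over $n<L$, $j$ and $j'$
prove the first claim. For $N$ as in \eqref{eq:sizes} and $\Lambda$ large,
$\log(LN)\le\Lambda\ell$. The bound is then at most
$C\Lambda^{-22.5}/\ell\le\Lambda^{-22}/\ell$.
\eop

\section{Lower bounds}\label{app:lower}

Consider a $B$-tame roaRNN, and let $\OB(x)$ denote a quantity of norm at most
$B^Cx$. Then $\alpha=\OB(1/L)$ and $\alpha W_o=\OB(1)$. All states have norm at most
$B$, since each step is a convex combination. Each step is
$(1+\alpha\|W_h\|)$-Lipschitz in the state, so any $L-1$ or fewer steps are jointly
$B$-Lipschitz. For symbols $a,a'$, define
\[
I_k(u)=\alpha W_oJ_k(u)\bigl[\phi(W_hx_{k-1}(u)+b_h+W_ia')
-\phi(W_hx_{k-1}(u)+b_h+W_ia)\bigr].
\]
Let $u^{k\to a}$ be the input $u$ with its $k$-th symbol replaced by $a$.

\begin{lem}\label{lem:influence}
Uniformly in $u$, $a$ and $a'$:
\begin{enumerate}
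\item[(i)] changing one symbol of $u$ changes $I_k(u)$ by $\OB(1/L)$;
\item[(ii)] $f(u^{k\to a'})-f(u^{k\to a})=I_k(u)+\OB(1/L)$;
\item[(iii)] $I_k(u)-I_{k+n}(u)=\OB(\|O^n-I\|+n/L)$ whenever $k+n\le L$.
\end{enumerate}
\end{lem}
\pf
Take two trajectories whose states stay within $\OB(1/L)$ of each other, and whose
inputs differ in at most one place. Their one-step Jacobians differ by $\OB(L^{-2})$,
except at that place, where they differ by $\OB(1/L)$. By telescoping, their matrices
$J_k$ differ by $\OB(1/L)$. Changing one symbol moves one state by at most
$\alpha\sqrt N$, and all later states by $\OB(1/L)$. This proves (i).

For (ii), integrate the derivative of $x_k\mapsto W_ox_L$ along the segment joining
$x_k(u^{k\to a})$ to $x_k(u^{k\to a'})$. By the same comparison, the Jacobian at every
point of the segment is $J_k(u)+\OB(1/L)$.

For (iii), each step satisfies $x_k=Ox_{k-1}+\OB(1/L)$ and has Jacobian $O+\OB(1/L)$.
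Therefore $x_{k+n-1}=O^nx_{k-1}+\OB(n/L)$ and $J_k=J_{k+n}(O^n+\OB(n/L))$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:ceiling}.}
Fix the distractors and a reference value of $u_S$. Pass from the reference to any
other value by changing one symbol at a time. By (i) and (ii), each change has the
effect that it would have at the reference, up to $\OB(s/L)$. So $f$ is uniformly
within $\OB(s^2/L)$ of a constant plus an additive function of $u_S$. The distractors
are independent of $(u_S,Y)$, and $\Radd\le1$. Hence, given the distractors, the mean
squared error with any output bias is at least $\Radd-\OB(s^2/L)$. Averaging over the
distractors completes the proof.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:period}.}
Let $h_k=\bE[f(u)u_k]=\frac12\bE[f(u^{k\to1})-f(u^{k\to-1})]$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
R(f)\ge(1-h_i)^2+\sum_{k\ne i}h_k^2 .
\end{equation}
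By (ii) and (iii), $|h_k-h_{k+n}|\le\kappa:=B^C(\|O^n-I\|+n/L)$. It suffices to prove
that $R(f)\ge1-8\sqrt\kappa$, so assume $\sqrt\kappa<1/8$. Let
$n'=\lceil\kappa^{-1/2}\rceil$. Then $n'n\le2\sqrt\kappa L\le L/4$. So, for one choice
of sign, all the positions $i\pm jn$, $1\le j\le n'$, lie in $\{1,\dots,L\}$.

If $h_i\le2n'\kappa$, then $h_i\le4\sqrt\kappa$, and the first term of
\eqref{eq:bessel} suffices. Otherwise $h_{i\pm jn}\ge h_i/2$ for $1\le j\le n'$, and
\[
R(f)\ge(1-h_i)^2+n'h_i^2/4\ge1-4/n'\ge1-4\sqrt\kappa .
\]
\eop

\noindent\textbf{Proof of Corollary \ref{cor:filters}.}
For (a), apply Theorem \ref{thm:period} with $n=1$ or $n=N\le B$. For (b), let
$Q=\lfloor L^{1/(N+1)}\rfloor$. Dirichlet's simultaneous approximation theorem,
applied to the eigenangles of $O$, gives $1\le n\le Q^N$ with $\|O^n-I\|\le2\pi/Q$.
Also $n/L\le1/Q$. Thus $R(f)\ge1-4B^CL^{-1/(2N+2)}$, and the claim follows.
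\eop

\noindent\textbf{Proof of Proposition \ref{prop:linear}.}
(a) The output is a constant plus $\sum_kh_ku_k$, where $h_k=b_1^TW^{L-k}b_2$ for some
vectors $b_1,b_2$ and an $N\times N$ matrix $W$. Let $n=\min(i,L+1-i)$. The matrix
$X=(h_{i+j-j'})_{0\le j,j'<n}$ has entries $(b_1^TW^{L-i-j})(W^{j'}b_2)$, so its rank
is at most $N$. Each $h_k$ occurs in it at most $n$ times. By \eqref{eq:bessel},
$n-N\le\|X-I\|_F^2\le nR(f)$.

(b) Centre the functions in the space, and let $\Pi$ be the orthogonal projection onto
their span. The risk on the task at position $i$ is at least $1-\bE(\Pi u_i)^2$. The
$u_i$ are orthonormal, so $\sum_i\bE(\Pi u_i)^2\le\tr\Pi\le n$.
\eop

\begin{thebibliography}{99}
\bibitem{bengio} Y.~Bengio, P.~Simard, and P.~Frasconi, ``Learning long-term
dependencies with gradient descent is difficult,'' \emph{IEEE Trans. Neural
Networks}, vol.~5, no.~2, pp.~157--166, 1994.
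\bibitem{lstm} S.~Hochreiter and J.~Schmidhuber, ``Long short-term memory,''
\emph{Neural Computation}, vol.~9, no.~8, pp.~1735--1780, 1997.
\bibitem{ceni} A.~Ceni, ``Random orthogonal additive filters: a solution to the
vanishing/exploding gradient of deep neural networks,'' arXiv:2210.01245, 2022.
\bibitem{hardt} M.~Hardt, T.~Ma, and B.~Recht, ``Gradient descent learns linear
dynamical systems,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.
\bibitem{als} Z.~Allen-Zhu, Y.~Li, and Z.~Song, ``On the convergence rate of training
recurrent neural networks,'' arXiv:1810.12065, 2018.
\bibitem{al} Z.~Allen-Zhu and Y.~Li, ``Can SGD learn recurrent neural networks with
provable generalization?'' arXiv:1902.01028, 2019.
\bibitem{wang} L.~Wang, B.~Shen, B.~Hu, and X.~Cao, ``On the provable generalization
of recurrent neural networks,'' arXiv:2109.14142, 2021.
\bibitem{cayci} S.~Cayci and A.~Eryilmaz, ``Convergence of gradient descent for
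recurrent neural networks: A nonasymptotic analysis,'' arXiv:2402.12241, 2024.
\bibitem{bauer} J.~P. Bauer, K.~Fischer, M.~Helias, and A.~Palmigiano, ``A unified
theory of feature learning in RNNs and DNNs,'' arXiv:2602.15593, 2026.
\bibitem{zucchet} N.~Zucchet and A.~Orvieto, ``Recurrent neural networks: vanishing
and exploding gradients are not the end of the story,'' arXiv:2405.21064, 2024.
\bibitem{henaff} M.~Henaff, A.~Szlam, and Y.~LeCun, ``Recurrent orthogonal networks
and long-memory tasks,'' arXiv:1602.06662, 2016.
\bibitem{francois} A.~Fran\c{c}ois, A.~Orvieto, and F.~Bach, ``An uncertainty
principle for linear recurrent neural networks,'' arXiv:2502.09287, 2025.
\bibitem{mamba} M.~Shandirasegaran, H.~Li, S.~Zhang, M.~Wang, and S.~Zhang, ``A
theoretical analysis of Mamba's training dynamics: Filtering relevant features for
generalization in state space models,'' arXiv:2602.12499, 2026.
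\bibitem{wwhl} Z.~Wang, S.~Wei, D.~Hsu, and J.~D. Lee, ``Transformers provably learn
sparse token selection while fully-connected nets cannot,'' arXiv:2406.06893, 2024.
\bibitem{tallec} C.~Tallec and Y.~Ollivier, ``Can recurrent neural networks warp
time?'' in \emph{International Conference on Learning Representations}, 2018.
\bibitem{amid} E.~Amid and M.~K. Warmuth, ``Reparameterizing mirror descent as
gradient descent,'' in \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{steinhardt} J.~Steinhardt and J.~Duchi, ``Minimax rates for memory-bounded
sparse linear regression,'' in \emph{Conference on Learning Theory}, 2015.
\bibitem{kalai} A.~T. Kalai, A.~Samorodnitsky, and S.-H. Teng, ``Learning and smoothed
analysis,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2009.
\bibitem{shamir} O.~Shamir, ``Fundamental limits of online and distributed algorithms
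for statistical learning and estimation,'' arXiv:1311.3494, 2013.
\bibitem{meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact
Groups}. Cambridge University Press, 2019.
\end{thebibliography}

\end{document}
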